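# Multitask Bellman Closure Forces a Fixed Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multitask reinforcement learning with a general representation class rest on low multitask inherent Bellman error. Backing up $M$ linear heads on a common $k$-dimensional representation must give, up to error $\mathcal I$, $M$ heads on some common representation. The new representation may change with every backup, so this looks much weaker than linear Bellman completeness. We show that almost none of this freedom is real. For every representation class and horizon $H$, one fixed sequence of representations from the class has ordinary inherent Bellman error $O(\sqrt k\,\mathcal I)$ on all but $2kH$ tasks. Both orders are optimal. We then show how to learn such a sequence online. For small $\mathcal I$, policies that are $\varepsilon$-optimal on average cost $\tilde O(H^2k^2/\varepsilon^2)$ episodes per task, plus a polynomial overhead independent of $M$. Earlier bounds give $\tilde O(H^2dk/\varepsilon^2)$ per task, where $d$ is the eluder dimension of the whole class.

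## 1 Introduction

Multitask representation learning trains one feature extractor for many tasks and a linear head for each. Lu, Zhao, Du and Huang [1] study this design with an arbitrary representation class $\Phi$. Their central object is the multihead class $\mathcal F^{\otimes M}$, whose members are $M$ value functions linear in a common $\phi\in\Phi$. For MDPs they assume, following Hu et al. [2], that this class is approximately closed under the $M$ Bellman operators applied together. We call this *joint closure*.

Joint closure says that for all heads there is a representation that fits their backups. The classical condition of Zanette et al. [3] says that there is a representation that fits the backups of all heads. Only the second statement justifies freezing a learned feature extractor and solving each task on top of it. Features that merely express the optimal values do not suffice, since learning with them can take exponentially many samples [4, 5].

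We therefore ask whether the two quantifiers can be exchanged. With at most $k$ tasks they cannot, because any $k$ functions share a $k$-dimensional representation. With many tasks they can, at a price that we determine.

### 1.1 Our Contribution

**Rigidity of the Multihead Class.** Joint closure with error $\mathcal I$ implies classical closure with error $77\sqrt k\,\mathcal I$, for fixed features from $\Phi$, outside fewer than $2kH$ tasks. The class may be infinite and have infinite eluder dimension. No task diversity is assumed.

**Sharpness.** When $\mathcal I=0$, the worst-case number of exceptional tasks is exactly $k(H-1)$. The factor $\sqrt k$ cannot be improved by allowing any fixed polynomial in $k$ as the number of exceptions.

**Eliminate the Eluder Dimension from the Per-Task Cost.** We give an online algorithm that uses
$$\tilde O\left(\frac{MH^2k^2+H^4d^2(k+\log\mathcal N)^{5/2}}{\varepsilon^2}\right)$$
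episodes in total, where $\mathcal N$ is the size or covering number of $\Phi$. The first term is the bound that [3] gives when the correct features are supplied in advance.

## 2 Related Work

Hu et al. [2] introduced joint closure for linear representations, and Lu et al. [1, 6] extended it to general classes. The regret bound stated in [1] corresponds to $\tilde O(H^2d(Mk+\log\mathcal N)/\varepsilon^2)$ episodes. To our knowledge, no published bound under joint closure has a per-task term free of $d$. Our proofs do not use the theorems of these papers.

Per-task costs governed by $k$ are known in other models. These include linear bandits with diverse tasks [7], sequential linear bandits without diversity [8], and downstream learning in low-rank MDPs under relatedness conditions [9]. Exploring a random subset of tasks more thoroughly is an idea used in [8]. Chen et al. [10] show that linear completeness with unknown features is exponentially hard in general, so our algorithm needs some assumption such as bounded eluder dimension.

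For $\mathcal I=0$, our geometric lemma is an elementary fact about independent transversals, in the spirit of Rado's theorem [11]. The robust version adapts the maximal-volume principle for matrix approximation [12, 13]. Volumetric spanners [14] and column subset selection [15] yield related $\sqrt k$ bounds. Those results start from one subspace that fits all the vectors, whereas here the existence of that subspace is the conclusion.

Our single-task subroutine is the penalized optimistic rule of Liu et al. [16], a variant of GOLF [17]. Its analysis uses the eluder counting argument [18] and a potential of the kind used in [19].

## 3 Preliminaries

### 3.1 Notations

Let $\mathcal Z=\mathcal S\times\mathcal A$. For $f:\mathcal Z\to\mathbb R$, write $V_f(s)=\max_a f(s,a)$. We assume that these maxima are attained and that all relevant maps are measurable. For a dataset $D$, write $\|f\|_D^2=\sum_{z\in D}f(z)^2$, summing over its state-action pairs. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

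### 3.2 Multitask MDP

There are $M$ MDPs with common state and action spaces, horizon $H$, initial state $s_1$, and rewards in $[-1,1]$. Task $i$ has Bellman operators
$$\mathcal T_h^{(i)}f(s,a)=\mathbb E^{(i)}\big[R_h+V_f(s_{h+1})\mid s_h=s,\ a_h=a\big].$$
Its optimal value is $V_i^\star$, and the value of a policy $\pi$ is $V_i^\pi$.

At level $h$ we have a class $\Phi_h$ of bounded maps $\mathcal Z\to\mathbb R^k$ and a bound $B_h\in(0,1]$. Define
$$\mathcal F_h(\phi)=\{\phi^\top w:\|\phi^\top w\|_\infty\le B_h\},\qquad 
\mathcal F_h=\bigcup_{\phi\in\Phi_h}\mathcal F_h(\phi),\qquad 
\mathcal F_h^{\otimes M}=\bigcup_{\phi\in\Phi_h}\mathcal F_h(\phi)^M .$$
All classes at level $H+1$ contain only zero. As in [3], we constrain a head through the values it produces. The algorithm of [1] also bounds its Euclidean norm.

A *backbone* is a sequence $\boldsymbol\phi\in\Phi_1\times\dots\times\Phi_H$. Its inherent Bellman error on task $i$ is the classical quantity
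$$\mathcal I_i(\boldsymbol\phi)=\max_h\ \sup_{f\in\mathcal F_{h+1}(\phi_{h+1})}\ \min_{g\in\mathcal F_h(\phi_h)}\big\|g-\mathcal T_h^{(i)}f\big\|_\infty .$$

### 3.3 Eluder Dimension

A point $z$ is *$\alpha$-independent* of $D$ if some $\Delta\in\mathcal F-\mathcal F$ has $\|\Delta\|_D\le\alpha<|\Delta(z)|$. The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the largest length of a sequence in which, for one $\alpha'\ge\alpha$, each point is $\alpha'$-independent of the earlier ones [18].

## 4 Main Results for Bellman Closure

### 4.1 Assumptions

This section uses only the closure condition of [1, Assumption 2.1].

**Assumption 1 (Joint Closure).** *For every $h$ and every $(f^{(i)})_i\in\mathcal F_{h+1}^{\otimes M}$, there is $(g^{(i)})_i\in\mathcal F_h^{\otimes M}$ with $\|g^{(i)}-\mathcal T_h^{(i)}f^{(i)}\|_\infty\le\mathcal I$ for all $i$.*

### 4.2 Rigidity Bound

**Theorem 1.** *Under Assumption 1, for every integer $m\ge k$ there is a backbone $\boldsymbol\phi^\star$ such that*
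$$\mathcal I_i(\boldsymbol\phi^\star)\le 27\,\frac{(m+1)^{3/2}}{m+1-k}\,\mathcal I$$
*for all but at most $m(H-1)$ tasks. In particular, $m=2k-1$ gives $\mathcal I_i(\boldsymbol\phi^\star)\le77\sqrt k\,\mathcal I$.*

Conversely, a backbone with small error on every task satisfies Assumption 1 with singleton classes. So, up to these losses, the two conditions describe the same families of MDPs.

**Mechanism.** Fix the representation at level $h+1$, and let $K_i$ be the set of backups that task $i$ can produce from it. The heads vary independently, so every selection of one function from each $K_i$ is nearly $k$-dimensional. If many tasks could each supply a new direction, one selection would contain too many directions.

**Remark.** If the tasks are copies of one MDP and $M>m$, there are no exceptions. Thus exact closure for $k+1$ heads already forces linear Bellman completeness. For other bounded head sets, the proof gives the same estimate with the approximating function taken in the span of $\phi_h^\star$.

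### 4.3 Sharpness

**Theorem 2.**

*(a) For all $k,H$ and $M\ge k(H-1)$, there is an instance with $\mathcal I=0$ in which every backbone has error at least $1$ on $k(H-1)$ tasks.*

*(b) Let $k\ge2$. Suppose $\mathbb R^{k-1}$ contains $M$ unit vectors with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$. Then there is an instance with $H=2$ and $\mathcal I=\gamma\mu$ in which every backbone has error at least $\gamma/4$ on every task. Here $\gamma>0$ is an absolute constant.*

Part (b) forces a factor $1/(4\mu)$ even if only one task has to be served. Three choices of vectors are informative.

- Let $q$ be the largest power of two with $q^2\le k-1$. The normalized indicators of graphs of polynomials of degree at most $r<q$ over $\mathbb F_q$ give $M=q^{r+1}$ and $\mu=r/q$. Hence polynomially many exceptions leave a factor $\Omega(\sqrt k)$.
- Random sign vectors give $\mu=O(\sqrt{\log M/k})$. Hence a constant factor requires $e^{\Omega(k)}$ exceptions.
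- Two orthogonal regular simplices give $M=k+1$ and $\mu=O(1/k)$. Hence the factor is $\Omega(k)$ when $m=k$.

Both theorems are proved in Appendix A.

## 5 Main Results for Learning

The learner now chooses which task to run in each episode. It has no simulator.

### 5.1 Assumptions

**Assumption 2.1 (Bounded Size).** *$|\Phi_h|\le\mathcal N$ for every $h$.*

Infinite classes reduce to this case by covering. If heads have norm at most $D_0$, passing to an internal $\alpha/(2D_0)$-cover of $\Phi_h$ increases $\mathcal I$ by at most $\alpha$.

**Assumption 2.2 (Bounded Eluder Dimension).** *For some $d\ge k$, $\dim_E(\mathcal F_h,\alpha)\le d\log(e/\alpha)$ for all $h$ and $\alpha\in(0,1]$.*

### 5.2 Algorithm Details

Fix $\varepsilon\in(0,1]$. Put $\Lambda=k+\log\mathcal N$ and $\ell=C_0\log(2Hd\Lambda/\varepsilon)$, where $C_0$ is a large absolute constant. Set
$$\tilde k=k\ell,\qquad \tilde d=d\ell^3,\qquad \tilde\Lambda=\Lambda\ell,\qquad \kappa=\sqrt{\tilde d\tilde\Lambda}\big/\tilde k,\qquad T=\lceil H^2\tilde k^2/\varepsilon^2\rceil,$$
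$$J=\lceil\tilde d(\tilde\Lambda/\tilde k+H\kappa)\rceil,\qquad n=\lceil\kappa H\tilde\Lambda\rceil,\qquad \zeta=\sqrt{\tilde k/(\tilde dT)},\qquad \beta=3JT\zeta^2+64\tilde\Lambda .$$
Let $\mathcal G_h(\phi)\subseteq\mathcal F_h(\phi)$ be a $\zeta/2$-net of size at most $(6/\zeta)^k$, and let $\mathcal G_h^{\rm all}=\bigcup_\phi\mathcal G_h(\phi)$. For level-$h$ transitions $D$, write
$$L_D(g,f)=\sum_{(z,R,s')\in D}\big(g(z)-R-V_f(s')\big)^2 .$$

**Runs.** A *run* on one task has classes $\mathcal G_1,\dots,\mathcal G_H$, a length $\tau$, and a parameter $\eta$. Let $D_{h,t}$ be the level-$h$ data of its own first $t-1$ episodes. In episode $t$ it acts greedily for the $f^t\in\prod_h\mathcal G_h$ that maximizes
$$V_{f_1}(s_1)-\eta\sum_h\Big[L_{D_{h,t}}(f_h,f_{h+1})-\min_{g\in\mathcal G_h}L_{D_{h,t}}(g,f_{h+1})\Big].\tag{1}$$
Ties follow a fixed rule. The run outputs the uniform mixture of its policies. Its *score* is its average observed return. We use two kinds of run.

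- A *narrow run* with backbone $\boldsymbol\phi$ uses $\mathcal G_h(\phi_h)$, $\tau=T$ and $\eta=T^{-1/2}$.
- A *wide run* uses $\mathcal G_h^{\rm all}$ and $\eta=\sqrt{\tilde d/(\tilde\Lambda\tau)}$.

**Pilots.** A *pilot* is a task together with a value estimate $\hat v$ and datasets $D_1,\dots,D_H$, initially empty. Let $\hat{\mathcal T}_hf$ minimize $L_{D_h}(\cdot,f)$ over $\mathcal G_h^{\rm all}$. Say that $g$ *fits* $f$ if $\|g-\hat{\mathcal T}_hf\|_{D_h}\le2\sqrt\beta$. The pilot *accepts* $\boldsymbol\phi$ if both of the following hold:

1. For every $h$, each $f\in\mathcal G_{h+1}(\phi_{h+1})$ is fitted by some $g\in\mathcal G_h(\phi_h)$.
2. There is $f^\circ\in\prod_h\mathcal G_h(\phi_h)$ such that each $f_h^\circ$ fits $f_{h+1}^\circ$ and $V_{f_1^\circ}(s_1)\ge\hat v-2\varepsilon$.

**Algorithm 1 (Select and Freeze).**

1. If $M\le n$, make a wide run of length $\lceil\kappa^2\rceil T$ on each task, return the outputs, and stop.
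2. Draw $n$ pilots independently and uniformly from the tasks. On each, make a wide run of length $\lceil\kappa^2\rceil T$ and let $\hat v$ be its score.
3. For $j=1,\dots,J$, choose a backbone $\boldsymbol\phi^j$ accepted by the most pilots. Make a narrow run with it on every pilot, and append the transitions to that pilot's datasets.
4. Draw $\hat{\boldsymbol\phi}$ uniformly from $\boldsymbol\phi^1,\dots,\boldsymbol\phi^J$.
5. On every task, make a narrow run with $\hat{\boldsymbol\phi}$ and a wide run of length $T$. Return the output $\pi_i$ with the higher score.

**Mechanism.** Theorem 1 supplies a backbone that nearly every pilot accepts. An accepted backbone can fail on a pilot only if its run visits points where that pilot is still uncertain, and the eluder dimension limits how often this happens. Narrow runs never read the pilot's datasets, so their performance generalizes to the other tasks. The final wide run limits the damage on tasks that the backbone does not serve.

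### 5.3 Sample Complexity Bound

**Theorem 3.** *Suppose Assumptions 1, 2.1 and 2.2 hold and $\mathcal I\le\varepsilon/(220Hk\sqrt d\,\ell^2)$. Then Algorithm 1 uses*
$$\tilde O\big((MH^2k^2+H^4d^2\Lambda^{5/2})/\varepsilon^2\big)$$
*episodes and satisfies $\mathbb E\big[\frac1M\sum_i(V_i^\star-V_i^{\pi_i})\big]\le C\varepsilon$.*

The proof is in Appendix B.

**Remark.** Once $M\ge H^2d^2\Lambda^{5/2}/k^2$, this improves on the bounds of [1, 2] by a factor $d/k$, up to logarithms. There are two qualifications. Pilots receive more episodes than other tasks, so Theorem 3 is not a regret bound for the lock-step protocol of [1]. Also, the tolerated $\mathcal I$ is smaller than in [1] by a factor $k$. Like those works, we make no claim of computational efficiency.

## 6 Conclusion

Bellman closure of the multihead class forces one fixed representation to be nearly Bellman complete for almost every task. The losses, $\sqrt k$ in accuracy and $kH$ in tasks, are optimal in order. As a result, the cost of exploring a general representation class can be paid once for all tasks. Two questions remain open here: the best factor at $m=k$, which lies between orders $k$ and $k^{3/2}$, and a lock-step version of Theorem 3.

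## Appendix A. Bellman Closure Analysis

### A.1 Main Proof Sketch

Theorem 1 follows by applying the next lemma once per level.

**Lemma 1.** *Let $K_1,\dots,K_M$ be nonempty, uniformly bounded sets of functions on $\mathcal Z$, and let $\epsilon\ge0$. Suppose that for every selection $(g_i)\in\prod_iK_i$, some subspace of dimension at most $k$ contains functions $u_i$ with $\|g_i-u_i\|_\infty\le\epsilon$ for all $i$. Let $m\ge k$, $N=m+1$ and $\rho=N/(N-k)$.*

*Then there are $E\subseteq[M]$ with $|E|\le m$ and functions $g_j\in K_j$, $j\in E$, such that every $g\in\bigcup_{i\notin E}K_i$ admits $c\in\mathbb R^E$ with*
$$\Big\|g-\sum_{j\in E}c_jg_j\Big\|_\infty+\epsilon\|c\|_1\le13\rho\sqrt N\,\epsilon .$$

To prove it, we form a matrix whose columns come from distinct tasks and whose rows are points of $\mathcal Z$. We choose the matrix to nearly maximize a penalized determinant. Deleting a row or column cannot help much, which bounds its size. Adding a row and a column cannot help much, which gives uniform approximation.

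### A.2 Detailed Proof

For a matrix $A$, put
$$\mathsf D(A)=\det(I+A^\top A)=\det(I+AA^\top),\qquad P=(I+AA^\top)^{-1},\qquad Q=(I+A^\top A)^{-1}.$$
Empty determinants equal $1$.

**Lemma 2.** *Let $A^+=\begin{pmatrix}A&u\\ v^\top&x\end{pmatrix}$ and $c=QA^\top u$. Then $\mathsf D(A^+)/\mathsf D(A)\ge\|c\|_2^2+(x-v^\top c)^2$.*

*Proof.* The matrix $\begin{pmatrix}I&A\\-A^\top&I\end{pmatrix}$ has determinant $\mathsf D(A)$ and inverse $\begin{pmatrix}P&-AQ\\QA^\top&Q\end{pmatrix}$. It is a principal submatrix of the corresponding matrix for $A^+$, with Schur complement
$$\begin{pmatrix}1+v^\top Qv&x-v^\top c\\-(x-v^\top c)&1+u^\top Pu\end{pmatrix}.$$
The ratio is therefore $(1+v^\top Qv)(1+u^\top Pu)+(x-v^\top c)^2$. The singular value decomposition gives $AQ^2A^\top\preceq P$, so $\|c\|_2^2\le u^\top Pu$. ∎

*Proof of Lemma 1.* If $\epsilon=0$, take a maximal linearly independent family drawn from distinct sets $K_j$. It has at most $k$ members and spans every unused set.

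Now let $\epsilon>0$ and $\lambda=4N\rho\epsilon^2$. A *configuration* consists of a set $E\subseteq[M]$ of size $q\le N$, functions $g_j\in K_j$ for $j\in E$, and a finite list $z_1,\dots,z_p\in\mathcal Z$, with repetitions allowed. Its matrix is $A_{lj}=g_j(z_l)/\sqrt\lambda$, and its value is
$$\mathsf D(A)\,(4\rho)^{-q}\,4^{-p}.$$
If $b$ bounds all the functions, then $\mathsf D(A)\le(1+pb^2/\lambda)^N$. The supremum of the values is thus finite, and it is at least $1$. Fix a configuration with at least half this value.

*Size.* By the cofactor formula, deleting column $j$ multiplies the value by $4\rho Q_{jj}$, and deleting row $l$ multiplies it by $4P_{ll}$. Hence $Q_{jj}\le1/(2\rho)$ and $P_{ll}\le1/2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and put
$$r=\sum_l\frac{\sigma_l^2}{1+\sigma_l^2}=q-\operatorname{tr}Q=p-\operatorname{tr}P .$$
Suppose $q=N$. Then $r\ge N-N/(2\rho)=(N+k)/2$ and $p\le2r<2N$.

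Extend $(g_j)$ to a full selection. The hypothesis puts $A$ entrywise within $\epsilon/\sqrt\lambda$ of a matrix of rank at most $k$. By the Eckart–Young theorem,
$$r\le k+\sum_{l>k}\sigma_l^2\le k+\frac{Np\epsilon^2}{\lambda}<k+\frac N{2\rho}=\frac{N+k}2 .$$
This is a contradiction, so $q\le m$.

*Approximation.* Let $g\in K_i$ with $i\notin E$. Put $u_l=g(z_l)/\sqrt\lambda$ and $c=QA^\top u$. For any $z\in\mathcal Z$, adding the column $g$ and the row $z$ gives a valid configuration. Therefore $\mathsf D(A^+)/\mathsf D(A)\le32\rho$, and Lemma 2 gives
$$\|c\|_2^2+\frac1\lambda\Big(g(z)-\sum_jc_jg_j(z)\Big)^2\le32\rho .$$
The vector $c$ does not depend on $z$. Using $\|c\|_1\le\sqrt N\|c\|_2$ and Cauchy–Schwarz, the quantity in the lemma is at most
$$\sqrt{32\rho}\,\sqrt{\lambda+N\epsilon^2}\le\sqrt{160}\,\rho\sqrt N\epsilon\le13\rho\sqrt N\epsilon .\qquad∎$$

*Proof of Theorem 1.* Applying Assumption 1 to the zero tuple gives $\phi_H^\star$, with error at most $\mathcal I$ at level $H$ on every task.

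Given $\phi_{h+1}^\star$, let $K_i=\mathcal T_h^{(i)}\mathcal F_{h+1}(\phi_{h+1}^\star)$. Every selection from these sets is the backup of a member of $\mathcal F_{h+1}^{\otimes M}$. So Lemma 1 applies with $\epsilon=\mathcal I$ and gives $E_h$ and $(g_j)_{j\in E_h}$. Extend these functions to a full selection and apply Assumption 1 again. We obtain $\phi_h^\star\in\Phi_h$ and $u_j\in\mathcal F_h(\phi_h^\star)$ with $\|u_j-g_j\|_\infty\le\mathcal I$.

Let $g\in K_i$ with $i\notin E_h$, and take $c$ from Lemma 1. The function $u=\sum_jc_ju_j$ is linear in $\phi_h^\star$ and lies within $a=13\rho\sqrt N\,\mathcal I$ of $g$. Assumption 1 implies $\|g\|_\infty\le B_h+\mathcal I$. Scaling $u$ into $\mathcal F_h(\phi_h^\star)$ therefore moves it by at most $a+\mathcal I$. The total error is at most $2a+\mathcal I\le27\rho\sqrt N\,\mathcal I$.

The exceptional tasks are $E_1\cup\dots\cup E_{H-1}$. For identical tasks with $M>m$, all the $K_i$ coincide and some $i$ lies outside $E_h$, so no exception is needed. ∎

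*Proof of Theorem 2(a).* Take zero rewards, $B_h=1$, three actions, and states $o$ and $x_j^+,x_j^-,y_j$ for $j\in[k]$. Let $\Phi_h=\{\phi^\sigma:\sigma\in\{\pm1\}^k\}$, where
$$\phi^\sigma(o,\cdot)=0,\qquad \phi^\sigma(x_j^\pm,\cdot)=\pm e_j,\qquad \big(\phi^\sigma(y_j,a)\big)_{a=1,2,3}=(e_j,-e_j,\sigma_je_j).$$
There is one task for each $(h,j)\in[H-1]\times[k]$. At level $h$ in that task, the states $x_j^\pm$ stay fixed, and the three actions at $y_j$ lead to $x_j^+$, $x_j^-$ and $y_j$. Every other transition, including all those of the remaining tasks, leads to $o$.

At level $h$, task $(h,j)$ backs up $(\phi^\sigma)^\top w$ to $w_j(\phi^{\sigma'})^\top e_j$, for any $\sigma'$ with $\sigma'_jw_j=|w_j|$. These $k$ tasks constrain different coordinates of $\sigma'$, and all other backups vanish. Thus $\mathcal I=0$.

For a fixed $\sigma'$, take $w=-\sigma_j'e_j$. An approximating head $w'$ has errors $|w_j'+\sigma_j'|$ at $(y_j,1)$ and $|w_j'-\sigma_j'|$ at $(y_j,3)$. One of these is at least $1$. ∎

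*Proof of Theorem 2(b).* A maximal $1/50$-separated subset of the unit ball of $\mathbb R^{k-1}$ has $q\ge50^{k-1}>7^k$ points. Lift it to a hemisphere to obtain unit vectors $u_1,\dots,u_q\in\mathbb R^k$ with at least the same separation. Put $\varrho=\sqrt{1-10^{-4}}$ and $\gamma=1-\varrho$. Then $\|u_i+u_j\|_2\le2\varrho$ for $i\ne j$. So for each $w$, at most one $j$ has $\langle u_j,w\rangle>\varrho\|w\|_2$.

All tasks are the same MDP, with zero rewards, $B_1=B_2=1$, and the unit sphere as action set. At level 1, action $u_j$ leads to state $x_j$, and every other action behaves like $u_1$. We identify level-1 backups with vectors in $\mathbb R^q$. The only level-2 feature is $\phi(x_j,u_j)=u_j$, with $\phi(s,a)=\varrho a$ at all other pairs. The backup of an admissible head $w$ is
$$\big(\max\{\varrho\|w\|_2,\langle u_j,w\rangle\}\big)_{j\le q}=\varrho\|w\|_2\mathbf 1+te_{j(w)},\qquad 0\le t\le\gamma,\quad \varrho\|w\|_2+t\le1 .$$

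Let $\Phi_1$ contain all maps $j\mapsto(1,v(j))$ with $v(j)\in\{0,v_1,\dots,v_M\}$. Given $M$ heads, assign distinct vectors $v_i$ to the distinct indices $j(w)$ that occur, and zero to the others. The head $(\varrho\|w\|_2,\ t\,v(j(w)))$ is admissible and has error at most $\gamma\mu$. This proves joint closure.

The heads $w=u_j$ produce the vectors $\varrho\mathbf 1+\gamma e_j$. Suppose one $k$-dimensional subspace approximated all of them within $\gamma/4$. The approximants would have pairwise sup-distances in $[\gamma/2,3\gamma/2]$. In that subspace, $q$ disjoint open balls of radius $\gamma/4$ would then fit in a ball of radius $7\gamma/4$. This forces $q\le7^k$, a contradiction. ∎

## Appendix B. Sample Complexity Analysis

### B.1 Main Proof Sketch

For a finite class $\mathcal G$ of functions bounded by $1$ and a sequence $z_1,\dots,z_\tau$, define
$$\omega_t^2=\max_{\Delta\in\mathcal G-\mathcal G}\frac{\Delta(z_t)^2}{1+\sum_{s<t}\Delta(z_s)^2},\qquad \Gamma(\mathcal G,\tau)=\sup_{z_1,\dots,z_\tau}\sum_t\omega_t^2 .$$
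Lemma 3 bounds this potential and uses it to control confidence widths that are updated only between runs. Lemma 4 is the usual least-squares concentration bound. Lemma 5 bounds the error of a run by the failure of closure along its own trajectories. We combine these on the pilots and then generalize to all tasks.

### B.2 Detailed Proof

**Lemma 3.**

*(a) $\Gamma(\mathcal G,\tau)\le1+C\dim_E(\mathcal G,\tau^{-1/2})\log^2(2\tau)$.*

*(b) If $\mathcal G$ spans at most $k$ dimensions, then $\Gamma(\mathcal G,\tau)\le8k\log(1+4k^2\tau)$.*

*(c) Split the sequence into consecutive blocks, and let $D^j$ contain the blocks before $j$. For $b,\theta\ge0$, put*
$$w_j(z)=\max\{|\Delta(z)|:\Delta\in\mathcal G-\mathcal G,\ \|\Delta\|_{D^j}^2\le b\},\qquad W_j=\sum_{t\in\text{block }j}w_j(z_t)^2 .$$
*Then $\sum_j\min\{\theta,W_j\}\le(1+b+\theta)\Gamma(\mathcal G,\tau)$.*

*Proof.* (a) Let $\Delta_t$ attain $\omega_t$. Indices with $|\Delta_t(z_t)|\le\tau^{-1/2}$ contribute at most $1$. Split the others into $O(\log2\tau)$ groups of the form $|\Delta_t(z_t)|\in(\alpha,2\alpha]$, with $\alpha\ge\tau^{-1/2}$.

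Fix a group and $x\in(0,4]$. Its indices with $\omega_t^2\ge x$ satisfy $\sum_{s<t}\Delta_t(z_s)^2<4\alpha^2/x$. Process them in order, putting $z_t$ in the first bin $D$ with $\|\Delta_t\|_D\le\alpha$. At most $4/x+1\le8/x$ bins are used. Each bin is an $\alpha$-independent sequence, so it holds at most $d'=\dim_E(\mathcal G,\tau^{-1/2})$ points. The $j$-th largest $\omega_t^2$ in the group is therefore at most $8d'/j$. Sum over $j$ and over the groups.

(b) In an Auerbach basis $u$ of the span, $\|u(z)\|_2^2\le k$, and each $\Delta$ has a coefficient vector of squared norm at most $4k$. Put $\Sigma_t=I/(4k)+\sum_{s<t}u(z_s)u(z_s)^\top$. Then
$$\omega_t^2\le\min\{4,\ u(z_t)^\top\Sigma_t^{-1}u(z_t)\}\le8\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t},$$
and the sum telescopes.

(c) Consider an index $t$ of block $j$ at which the preceding terms of $W_j$ sum to at most $\theta$. The function $\Delta$ attaining $w_j(z_t)$ satisfies $|\Delta|\le w_j$, so $\sum_{s<t}\Delta(z_s)^2\le b+\theta$. Hence $w_j(z_t)^2\le(1+b+\theta)\omega_t^2$. These indices contribute at least $\min\{\theta,W_j\}$ to $W_j$. Sum over the blocks. ∎

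**Lemma 4.** *Fix a task and finite classes $\mathcal G_h$ bounded by $1$. Let $\iota\ge\max_h\log(2H|\mathcal G_h||\mathcal G_{h+1}|/\delta)$. For adaptively collected transitions, the following holds with probability at least $1-\delta$. For every $h$, every prefix $D$ of the level-$h$ data, and all $g\in\mathcal G_h$ and $f\in\mathcal G_{h+1}$,*
$$\tfrac12\|g-\mathcal T_hf\|_D^2-16\iota\le L_D(g,f)-L_D(\mathcal T_hf,f)\le\tfrac32\|g-\mathcal T_hf\|_D^2+16\iota .$$

*Proof.* Put $\Delta=g-\mathcal T_hf$ and $\xi=R+V_f(s')-\mathcal T_hf(z)$. The middle expression equals $\|\Delta\|_D^2-2\sum\Delta(z)\xi$. Each $\xi$ is conditionally centered and lies in an interval of length $4$. By Hoeffding's lemma,
$$\exp\Big(\pm\tfrac18\sum\Delta(z)\xi-\tfrac1{32}\|\Delta\|_D^2\Big)$$
is a supermartingale for each sign. Apply Ville's inequality and a union bound. ∎

**Lemma 5.** *Consider a run of length $\tau$ with $\eta=\sqrt{\Gamma/(\iota\tau)}$, where $\iota\ge1$ is as in Lemma 4 and $\Gamma\ge\max\{1,\max_h\Gamma(\mathcal G_h,\tau)\}$. Suppose that functions $b_h\ge0$ and a number $v$, fixed before the run, satisfy:*

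*(i) every $f\in\mathcal G_{h+1}$ has some $g\in\mathcal G_h$ with $|g-\mathcal T_hf|\le b_h$ pointwise;*

*(ii) some $f^\circ\in\prod_h\mathcal G_h$ has $|f_h^\circ-\mathcal T_hf_{h+1}^\circ|\le b_h$ for all $h$, and $V_{f_1^\circ}(s_1)\ge v$.*

*Let $z_{h,t}$ be the visited pairs and $W=\sum_{h,t}b_h(z_{h,t})^2$. With probability at least $1-2\delta$, the output $\pi$ satisfies*
$$v-V^\pi\le C\sqrt{\Gamma\iota/\tau}\,(H+W/\iota).$$

*Proof.* Work on the event of Lemma 4. Write $W^h=\sum_tb_h(z_{h,t})^2$ and $e_h^t(f)=\|f_h-\mathcal T_hf_{h+1}\|_{D_{h,t}}^2$. By that lemma and (i), the $h$-th bracket in (1) lies between
$$\tfrac12e_h^t(f)-\tfrac32W^h-32\iota\qquad\text{and}\qquad\tfrac32e_h^t(f)+32\iota .$$
Let $g_h^t$ be given by (i) for $f_{h+1}^t$, and put $\Delta_h^t=f_h^t-g_h^t$. Then $e_h^t(f^t)\ge\frac12\|\Delta_h^t\|_{D_{h,t}}^2-W^h$, while $e_h^t(f^\circ)\le W^h$. Comparing $f^t$ with $f^\circ$ in (1) yields
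$$v-V_{f_1^t}(s_1)\le\eta(4W+64H\iota)-\frac\eta4\sum_h\|\Delta_h^t\|_{D_{h,t}}^2 .\tag{2}$$

For the greedy policy $\pi_t$, telescoping gives
$$V_{f_1^t}(s_1)-V^{\pi_t}=\mathbb E_{\pi_t}\sum_h(f_h^t-\mathcal T_hf_{h+1}^t)(z_h).$$
By the Azuma–Hoeffding and Cauchy–Schwarz inequalities, with probability at least $1-\delta$,
$$\sum_t\big(V_{f_1^t}(s_1)-V^{\pi_t}\big)\le\sum_{h,t}|\Delta_h^t(z_{h,t})|+\sqrt{H\tau W}+3H\sqrt{2\tau\iota}.\tag{3}$$
Let $\omega_{h,t}$ be the quantity $\omega_t$ for level $h$. Its definition and the AM–GM inequality give
$$|\Delta_h^t(z_{h,t})|\le\frac{\omega_{h,t}^2}\eta+\frac\eta4\big(1+\|\Delta_h^t\|_{D_{h,t}}^2\big).$$
Sum (2) over $t$ and add (3). The squared norms cancel, leaving
$$\tau(v-V^\pi)\le\eta\tau(4W+65H\iota)+H\Gamma/\eta+\sqrt{H\tau W}+3H\sqrt{2\tau\iota}.$$
Substitute $\eta$ and use $\sqrt{HW}\le\sqrt\iota\,(H+W/\iota)$. ∎

*Proof of Theorem 3.*

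**Step 1: Parameters.** Let $\delta=\varepsilon/(10HnJ\kappa)$. The numbers $T,J,n,1/\zeta,1/\delta$ are bounded by a fixed polynomial in $Hd\Lambda\ell/\varepsilon$. For large $C_0$, Lemma 3 and the net sizes therefore allow $(\Gamma,\iota)=(\tilde k,\tilde k)$ for narrow runs. They allow $(\Gamma,\iota)=(\tilde d,\tilde\Lambda)$ for $\mathcal G^{\rm all}$ on sequences of length up to $JT$. Note that $\kappa\ge1$ and $\lceil\kappa^2\rceil\le J$.

By Azuma–Hoeffding, except with probability $\delta$, the score of a run differs from the value of its output by at most $H\sqrt{2\log(2/\delta)/T}\le\varepsilon$.

The hypothesis on $\mathcal I$ gives $77\sqrt k\,\mathcal I\le\zeta/2$. Take $\boldsymbol\phi^\star$ from Theorem 1 with $m=2k-1$, and call its non-exceptional tasks *regular*. Condition (i) of Lemma 5 then holds with $b_h=\zeta$ in two cases:

- for $\mathcal G^{\rm all}$ on every task, by Assumption 1 applied to tuples $(f,\dots,f)$;
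- for the classes $\mathcal G_h(\phi_h^\star)$ on every regular task.

In both cases, iterating (i) backwards from zero gives (ii) with $v=V^\star-H\zeta\ge V^\star-\varepsilon$, because Bellman operators are nonexpansive.

**Step 2: Wide runs.** For either length used, $W=H\tau\zeta^2\le2H\tilde\Lambda$. By Lemma 5, except with probability $2\delta$, a wide run of length $T$ is $C\kappa\varepsilon$-optimal, and one of length $\lceil\kappa^2\rceil T$ is $C\varepsilon$-optimal. Suboptimality never exceeds $2H$, so this settles the case $M\le n$.

Assume from now on that $M>n$. The fraction of irregular tasks is then at most $2kH/n\le2/\kappa$.

**Step 3: Acceptance.** Suppose the inequalities of Lemma 4 hold for a pilot's current datasets. Comparing $\hat{\mathcal T}_hf$ with a uniform $\zeta$-approximant of $\mathcal T_hf$ gives
$$\|\hat{\mathcal T}_hf-\mathcal T_hf\|_{D_h}^2\le3JT\zeta^2+64\tilde\Lambda=\beta .$$
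So every uniform $\zeta$-approximant of $\mathcal T_hf$ fits $f$. This has two consequences.

First, a regular pilot with $\hat v\le V^\star+\varepsilon$ accepts $\boldsymbol\phi^\star$, by Step 1.

Second, any $g\in\mathcal G_h^{\rm all}$ that fits $f$ lies within $4\sqrt\beta$, in $\|\cdot\|_{D_h}$, of such an approximant in $\mathcal G_h^{\rm all}$. In round $j$ this gives $|g-\mathcal T_hf|\le w_{h,j}+\zeta$ pointwise. Here $w_{h,j}$ is the width of Lemma 3(c) for $\mathcal G_h^{\rm all}$, with $b=16\beta$ and the pilot's narrow runs as blocks. Hence any accepted backbone satisfies the hypotheses of Lemma 5 with $b_h=w_{h,j}+\zeta$ and $v=\hat v-2\varepsilon$. These quantities are determined before the run starts.

**Step 4: Performance on the pilots.** Consider the event that Lemma 4 holds for all pilot datasets, that all pilot scores are $\varepsilon$-accurate, and that Lemma 5 holds for each pilot run whose hypotheses were verified above. Its complement has probability at most $7nJ\delta\le1/\kappa$.

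On this event, $\hat v\ge V^\star-C\varepsilon$ for every pilot. Fix a pilot and let $S_j$ be the suboptimality of its $j$-th narrow run. Let $W_{h,j}$ be the sum of $w_{h,j}^2$ along that run. If the pilot accepts $\boldsymbol\phi^j$, then Lemma 5 and $T\zeta^2\le1$ give
$$S_j\le C\varepsilon\Big(1+\frac1{H\tilde k}\sum_hW_{h,j}\Big).$$
With $\theta=H\tilde k\kappa$, it follows that
$$\min\{\kappa\varepsilon,S_j\}\le C\varepsilon\Big(1+\frac1{H\tilde k}\sum_h\min\{\theta,W_{h,j}\}\Big).\tag{4}$$
Indeed, if some $W_{h,j}$ exceeds $\theta$, the right side is already at least $\kappa\varepsilon$.

We have $J\ge\tilde d(\tilde\Lambda+\theta)/\tilde k$ and $\tilde dT\zeta^2=\tilde k$. So Lemma 3(c) gives
$$\frac1J\sum_j\min\{\theta,W_{h,j}\}\le\frac{\tilde d(1+16\beta+\theta)}J\le C\tilde k .$$
The right side of (4) therefore averages over $j$ to at most $C\varepsilon$.

Every regular pilot accepts $\boldsymbol\phi^\star$. Hence in each round, the number of pilots rejecting $\boldsymbol\phi^j$ is at most the number of irregular pilots, whose expectation is at most $2n/\kappa$. Charge $\kappa\varepsilon$ for each rejection, and for each term on the failure event. Writing $S_{j,p}$ for $S_j$ on pilot $p$, we obtain
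$$\mathbb E\,\frac1{nJ}\sum_{p,j}\min\{\kappa\varepsilon,S_{j,p}\}\le C\varepsilon .\tag{5}$$

**Step 5: From pilots to all tasks.** Let $S$ be the suboptimality of a fresh narrow run with $\boldsymbol\phi$ on task $i$. Define the deterministic quantities
$$X(\boldsymbol\phi,i)=\mathbb E\min\{1,S/(\kappa\varepsilon)\},\qquad \bar X(\boldsymbol\phi)=\frac1M\sum_iX(\boldsymbol\phi,i).$$
Let $i_1,\dots,i_n$ be the pilots. Since $e^{-x}\le1-x/2$ on $[0,1]$, every fixed backbone satisfies
$$\mathbb E\exp\Big(\frac n2\bar X(\boldsymbol\phi)-\sum_pX(\boldsymbol\phi,i_p)\Big)\le1 .$$
Sum over the at most $\mathcal N^H$ backbones and apply Jensen's inequality:
$$\mathbb E\,\bar X(\hat{\boldsymbol\phi})\le\frac2n\,\mathbb E\sum_pX(\hat{\boldsymbol\phi},i_p)+\frac{2H\log\mathcal N}n .$$
Narrow runs use only their own data. So, given the past, $\min\{1,S_{j,p}/(\kappa\varepsilon)\}$ has mean $X(\boldsymbol\phi^j,i_p)$. By (5) and the choice of $n$, we conclude that $\mathbb E\,\bar X(\hat{\boldsymbol\phi})\le C/\kappa$.

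Now consider line 5 of the algorithm on a fixed task. Except with probability $4\delta\le\varepsilon/H$, both scores are $\varepsilon$-accurate and the wide run is $C\kappa\varepsilon$-optimal. The returned policy then has suboptimality at most $\min\{S,C\kappa\varepsilon\}+2\varepsilon$. Averaging over tasks gives
$$\mathbb E\,\frac1M\sum_i(V_i^\star-V_i^{\pi_i})\le C\kappa\varepsilon\,\mathbb E\,\bar X(\hat{\boldsymbol\phi})+4\varepsilon\le C\varepsilon .$$

**Step 6: Episode count.** The algorithm uses at most $2MT+2nJT$ episodes. We have $T=\tilde O(H^2k^2/\varepsilon^2)$ and $\kappa k=\tilde O(\sqrt{d\Lambda})$. Therefore
$$nJT=\tilde O\Big(\frac{H^3d^{3/2}\Lambda^{5/2}+H^4d^2\Lambda^2}{\varepsilon^2}\Big),$$
which proves the stated bound. ∎
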